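# Exactly Calibrated Bayes Factors in Complex Linear Systems with Unknown Error Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes factors in multi-tissue and multi-study genetic analyses combine structured priors on effects with unknown error covariances. We ask whether their numerical values can serve as frequentist evidence in finite samples. We show that they can if each error covariance is given a flat prior. The Bayes factor then has null expectation at most one for every prior on the effects, every design and every true covariance, even when the number of responses is close to the sample size. The proof is a matrix version of Newton's shell theorem. We derive an analytic Bayes factor with the same guarantee, in which the covariances may be fitted freely under each alternative model. Both Bayes factors pay no penalty for the number of covariance parameters. Against a specified alternative, the expected log Bayes factor is within an explicit factor, close to one, of the best that any valid procedure can guarantee. No proper prior on the covariance gives this calibration, and neither do the usual noninformative priors.

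## 1 Introduction

Association studies often measure a genetic variant (SNP) against several correlated phenotypes, in several cohorts. Wen (2014) described such data by a system of multivariate regressions and gave Bayes factors for arbitrary Gaussian priors on the effects. These priors can say that an effect is shared by some tissues and absent from others. The error covariances are unknown, and their integration is approximated by substituting estimates. Two examples show why the null behavior of the result matters.

**Motivating Example 1: Gene Discovery across Many Tissues.** For each gene, Bayes factors are averaged over nearby SNPs and tissue configurations. Flutre et al. (2013) calibrated this average by permutation. Wen (2017) proposed a much cheaper procedure based on the identity $E(\mathrm{BF}\mid H_0)=1$. That identity holds after averaging the error covariance over a proper prior. It need not hold at the true covariance, which has 1,225 parameters when there are 49 tissues.

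**Motivating Example 2: A Growing Meta-Analysis.** Cohorts are added over time, each with its own error covariance, and the evidence is inspected after each addition. Small errors in the cohort-level Bayes factors multiply.

Both examples call for a statistic whose null expectation is at most one at every error covariance. Such a statistic is called an e-value (Grünwald, de Heide and Koolen, 2024). The available constructions are of three kinds.

- Group invariance gives exact e-values for invariant priors (Pérez-Ortiz et al., 2024). For multivariate regression, Lindon (2026) proves exact and sequential validity under the conjugate prior. That prior makes the covariance of the effects across responses proportional to the error covariance, so it cannot express tissue configurations or sharing.
- Grünwald, Lardy et al. (2024) obtain optimal e-values for linear models when the alternative, including its error variance, is specified.
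- Universal inference (Wasserman, Ramdas and Balakrishnan, 2020) permits any prior. With $r$ responses and large $n$, its mixture version loses about $\frac{r(r+1)}4\log n$ from the log evidence.

In this paper we obtain exact validity for arbitrary priors without this loss. Section 4 gives the calibration result, its analytic version, matching bounds on power, and the failure of other covariance priors. Section 5 returns to the examples. All proofs are in the appendices.

## 2 The Linear System

### 2.1 Model and Notation

We use the system of simultaneous multivariate regressions (SSMR) of Wen (2014),
$$Y_i=X_{c,i}B_{c,i}+X_{g,i}B_{g,i}+E_i,\qquad i=1,\dots,s.$$
Here $Y_i$ is $n_i\times r$, the matrix $X_{c,i}$ holds controlled covariates and has rank $q_i$, and $X_{g,i}$ holds $p$ genotypes. The rows of $E_i$ are independent $\mathrm N(0,\Sigma_i)$ with $\Sigma_i\succ0$, and the subgroups are independent. The vector $\beta$ stacks the $\mathrm{vec}(B_{g,i}')$, and $H_0$ is the hypothesis $\beta=0$. We assume nothing about $p$ or about collinearity.

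Put $N_i=n_i-q_i$. Let $K_i$ have $N_i$ orthonormal rows, all orthogonal to the columns of $X_{c,i}$. Define
$$Z_i=K_iY_i,\qquad G_i=K_iX_{g,i},\qquad M_i(\beta)=G_iB_{g,i},$$
$$R_i(\beta)=(Z_i-M_i(\beta))'(Z_i-M_i(\beta)),\qquad T_i=R_i(0).$$
The rows of $Z_i-M_i(\beta)$, at the true $\beta$, are independent $\mathrm N(0,\Sigma_i)$. We assume
$$d_i:=N_i-r-1\ge1.$$
For matrices, $|\cdot|$ is the determinant, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_{\rm op}$ the operator norm.

**DEFINITION 1.** *A nonnegative statistic is calibrated if its expectation under $H_0$ is at most one for all values of the $B_{c,i}$ and $\Sigma_i$.*

By Markov's inequality, a calibrated statistic reaches $t$ with null probability at most $1/t$.

## 3 Prior Specification

### 3.1 Prior on the Effects

Let $\Pi$ be any probability distribution for $\beta$. The main example is a finite mixture $\sum_l\pi_l\,\mathrm N(0,W_l)$, in which singular matrices $W_l$ encode candidate models.

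We allow $\Pi$ to depend on the designs and on $T_1,\dots,T_s$. This covers scale-invariant priors whose scales are estimated under $H_0$. We call $\Pi$ *fixed* if it does not depend on the responses.

### 3.2 Prior on the Error Covariances

Give $B_{c,i}$ a flat prior and $\Sigma_i$ the density $|\Sigma_i|^{-(m+r+1)/2}$. Integrating them out leaves the factor $|R_i(\beta)|^{-a/2}$, where $a=N_i+m$. Three choices are of interest.

| Prior on $\Sigma_i$ | Exponent $a$ |
|---|---|
| Limiting inverse Wishart prior of Wen (2014) | $n_i+r+1$ |
| Jeffreys prior, $m=0$ | $N_i$ |
| Flat prior, $m=-(r+1)$ | $d_i$ |

We adopt the last.

**DEFINITION 2.** *The integrated likelihood and the Bayes factor are*
$$L(\beta)=\prod_{i=1}^s|R_i(\beta)|^{-d_i/2},\qquad \mathrm{BF}(\Pi)=\int\frac{L(\beta)}{L(0)}\,\Pi(d\beta).$$

The integral over $\Sigma_i$ converges when $N_i>2r$. For smaller $N_i$ we take the displayed formula as the definition, and all results remain valid.

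## 4 Results on Bayes Factors

### 4.1 Exact Calibration

The basic tool is the following lemma.

**LEMMA 1.** *Let $Z$ be $N\times r$ with independent $\mathrm N(0,\Sigma)$ rows. Let $T=Z'Z$ and $d=N-r-1\ge1$. For every $N\times r$ matrix $M$ and every $H\succeq0$,*
$$E\Big[\,|H+(Z-M)'(Z-M)|^{-d/2}\,\Big|\,T\Big]\le|H+T|^{-d/2}.\tag{1}$$
*For $H=0$ the left side equals*
$$|T|^{-d/2}\,\Pr\big(\|QMT^{-1/2}\|_{\rm op}<1\mid T\big),\tag{2}$$
*where $Q$ is an independent, uniformly distributed $d\times N$ matrix with orthonormal rows.*

*Proof.* See Appendix A. ∎

In particular, (1) with $H=0$ is an equality whenever $M'M\prec T$. For $r=1$ this is Newton's theorem that the potential of a spherical shell is constant inside the shell.

**PROPOSITION 1.** *For every prior $\Pi$ of Section 3.1, $\mathrm{BF}(\Pi)$ is calibrated. If $\Pi$ is fixed and $\beta_0$ is the true effect, then for all error covariances*
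$$E\left[\frac{\int L(\beta)\,\Pi(d\beta)}{L(\beta_0)}\right]\le1.\tag{3}$$

*Proof.* Under $H_0$, condition on $T_1,\dots,T_s$. The $Z_i$ remain independent, and $\Pi$ becomes nonrandom. Lemma 1 gives $E[L(\beta)/L(0)\mid T_1,\dots,T_s]\le1$ for each $\beta$. Integrate over $\Pi$ by Tonelli's theorem. For (3), apply this argument to $Z_i-M_i(\beta_0)$ and the shifted prior. ∎

**NOTE 1.** The proof uses only that the $Z_i$ are independent and that the law of each is invariant under rotation from the left. One may therefore first replace $(Z_i,M_i)$ by $(Z_iC_i,M_iC_i)$. Here $C_i$ is any $r\times r'$ function of $T_i$ with $C_i'T_iC_i\succ0$, and $r'\le N_i-2$ replaces $r$. Selecting principal components of the responses thus preserves calibration, even when $r>N_i$.

### 4.2 Analytic Bayes Factors

An approximation to $\mathrm{BF}(\Pi)$ may err in either direction, but any lower bound for it is calibrated. The analytic formula of Wen (2014) becomes such a bound after one correction.

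Given positive definite matrices $\check\Sigma=(\check\Sigma_1,\dots,\check\Sigma_s)$, let
$$P=\bigoplus_i\big(G_i'G_i\otimes\check\Sigma_i^{-1}\big),$$
and let $u$ stack the vectors $\mathrm{vec}(\check\Sigma_i^{-1}Z_i'G_i)$. Write $\ell(A)=\mathrm{tr}A-\log|A|-r$. Define the corrected Bayes factor
$$\mathrm{CBF}(W,\check\Sigma)=|I+PW|^{-1/2}\exp\Big\{\tfrac12u'W(I+PW)^{-1}u\Big\}\prod_i\exp\Big\{-\frac{d_i}2\,\ell\Big(\check\Sigma_i^{-1}\frac{T_i}{d_i}\Big)\Big\}.\tag{4}$$
The first two factors are Wen's known-covariance Bayes factor, evaluated at $\check\Sigma$. The product is the correction. It equals one at the null estimates $\check\Sigma_i=T_i/d_i$.

**PROPOSITION 2.** *For $\Pi=\sum_l\pi_l\,\mathrm N(0,W_l)$ and all data,*
$$\mathrm{CBF}^*(\Pi):=\sum_l\pi_l\sup_{\check\Sigma}\mathrm{CBF}(W_l,\check\Sigma)\le\mathrm{BF}(\Pi).$$
*Consequently $\sum_l\pi_l\,\mathrm{CBF}(W_l,\check\Sigma^{(l)})$ is calibrated, however the matrices $\check\Sigma^{(l)}$ are computed from the data.*

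*Proof.* See Appendix B. ∎

All covariance parameters may thus be optimized separately under each alternative model, with no further adjustment. Calibration survives if the optimizer stops early or if a search visits only some of the models.

**NOTE 2.** For one SNP in one subgroup, $\mathrm{BF}$ itself is easy to compute. Let $g$ be the single column of $G$, let $\hat\beta$ be the least squares estimate, and put $S=R(\hat\beta)$. Then
$$L(\beta)=|S|^{-d/2}\,E_t\exp\{-t\,g'g\,(\beta-\hat\beta)'S^{-1}(\beta-\hat\beta)\},\qquad t\sim\mathrm{Gamma}(d/2,1).$$
A Gaussian prior therefore requires only a one-dimensional integral, whatever the value of $r$.

### 4.3 Power

The standard measure of power for an e-value is its expected logarithm under the alternative. Let $\beta_0$ be the true effect, and write $M_i=M_i(\beta_0)$. Put
$$\Delta_i=\Sigma_i^{-1/2}M_i'M_i\Sigma_i^{-1/2},\qquad\rho_i=\mathrm{rank}\,M_i.$$
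The rank $\rho_i$ is at most the number of causal SNPs. Define
$$\mathcal O(\Pi)=-\log\int\exp\Big\{-\frac12\sum_i\|M_i(\beta-\beta_0)\Sigma_i^{-1/2}\|_F^2\Big\}\,\Pi(d\beta).$$
This is the usual Occam penalty of the problem with *known* covariances. It vanishes when $\Pi$ is the point mass at $\beta_0$.

**PROPOSITION 3.**

*(a) For every fixed $\Pi$,*
$$E\log\mathrm{BF}(\Pi)\ge\sum_i\frac{N_i-r-1}{2}\log\Big|I+\frac{\Delta_i}{N_i}\Big|-\mathcal O(\Pi).\tag{5}$$
*For Gaussian mixtures the same bound holds for $\mathrm{CBF}^*(\Pi)$.*

*(b) Let $e$ be any calibrated function of $Z_1,\dots,Z_s$, possibly designed with knowledge of $\beta_0$. Let the covariances range over all values that leave each $M_i\Sigma_i^{-1}M_i'$ unchanged. Then*
$$\inf E\log e\le\sum_i\frac{N_i-r+\rho_i}{2}\log\Big|I+\frac{\Delta_i}{N_i}\Big|.\tag{6}$$

*Proof.* See Appendix C. ∎

The determinants are constant over the class in (b). For a specified alternative, each term of (5) therefore attains the fraction
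$$1-\frac{\rho_i+1}{N_i-r+\rho_i}$$
of the corresponding upper bound, at every signal strength. With one causal SNP, $N=200$ and $r=49$, this fraction is $150/152$. Not knowing the covariance costs essentially $r$ observations per subgroup, and (6) shows that this cost is unavoidable.

### 4.4 Other Priors on the Error Covariance

Take $s=1$, and let $\mathrm{BF}_a$ be the Bayes factor with exponent $a$ in place of $d$. For $0<a\le d$ it is calibrated, by Lemma 1 and Jensen's inequality. The flat prior is the exact boundary.

**PROPOSITION 4.** *Suppose $G\ne0$.*

*(a) If $a>d$, then $\mathrm{BF}_a$ is not calibrated for some point-mass prior on $\beta$.*

*(b) If $a\ge d+2$, then the null expectation of $\mathrm{BF}_a(\Pi)$ is infinite for every fixed $\Pi$ with $\Pi\{M(\beta)\ne0\}>0$. This includes the first two rows of the table in Section 3.2.*

*(c) Let $N\to\infty$, $r/N\to c<1$ and $a/d\to\kappa>0$. For each $t>1$ there are point-mass priors for which, under $H_0$ with $\Sigma=I$,*
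$$\Pr(\mathrm{BF}_a\ge t)\to1-\Phi\big(\sqrt{2\log t/\kappa}\big).$$

*(d) No proper prior on $\Sigma$, independent of $\beta$, gives a Bayes factor that is calibrated for all designs and all fixed priors on $\beta$.*

*Proof.* See Appendix D. ∎

The limit in (c) is $t^{-1/\kappa+o(1)}$ for large $t$. The Jeffreys prior has $\kappa=1/(1-c)$. With $q$ fixed, the limiting inverse Wishart prior has $\kappa=(1+c)/(1-c)$. For the latter at $c=1/2$, a Bayes factor of $10^6$ can arise under the null with probability about $10^{-3}$. Wen (2014) recommends that prior only for small $r$, where $\kappa$ is close to one.

### 4.5 Connections to Adjusted Likelihood and Shrinkage Priors

The function $L$ is the adjusted profile likelihood of Cox and Reid (1987) in the parameter $\Sigma$, which was derived as an asymptotic correction. Inequality (3) shows that it obeys exactly the universal bound on misleading evidence that Royall (2000) discusses for ordinary likelihood ratios.

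The kernel $|A'A|^{-(N-r-1)/2}$ is also the singular value shrinkage prior of Matsuda and Komaki (2015). Matsuda and Strawderman (2022) proved that it is matrix superharmonic. Their mean-value inequality averages over rank-one perturbations, whereas Lemma 1 averages over all matrices with a given Gram matrix.

The ingredients of our proof are classical. They are the law of a block of a random orthogonal matrix (Eaton, 1989), the representation of matrix Riesz kernels by projections (Rubin, 2006), and Anderson's (1955) inequality. Formula (2) is closely related to the Bessel integrals of Herz (1955). Our contribution is the use of these facts to calibrate arbitrary priors, together with Propositions 2–4.

## 5 Model Selection with Error Control

**Gene discovery.** For each of $J$ genes compute a calibrated Bayes factor, and order the values as $e_{(1)}\ge\dots\ge e_{(J)}$. Report the top $k$ genes, where $k$ is the largest index with $e_{(k)}\ge J/(\alpha k)$. Wang and Ramdas (2022) proved that this rule, applied to any e-values, has false discovery rate at most $\alpha$ under arbitrary dependence. Example 1 therefore needs no permutations. To test for a secondary signal, place the known SNPs in $X_c$. To test a subset of tissues, omit the other responses.

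**Meta-analysis.** Fix a joint prior for the effects in a sequence of cohorts, and let $\mathrm{BF}_s$ use the first $s$ of them. By Lemma 1, independence and Tonelli's theorem, $\mathrm{BF}_s$ is a nonnegative supermartingale under $H_0$, with $\mathrm{BF}_0=1$. Ville's inequality gives
$$\Pr\Big(\sup_s\mathrm{BF}_s\ge1/\alpha\Big)\le\alpha.$$
The same bound holds for the analytic version, with all covariances refitted after each addition. No cohort needs to be large.

**Simultaneous exclusion of models.** For fixed $\Pi$, (3) shows that
$$\Big\{\beta:L(\beta)>\alpha\int L\,d\Pi\Big\}$$
covers $\beta_0$ with probability at least $1-\alpha$. The integral may be replaced by any lower bound, such as $L(0)\,\mathrm{CBF}^*(\Pi)$. All candidate models disjoint from this set can be rejected together, with familywise error at most $\alpha$.

## 6 Discussion

Structured priors and exact error control are compatible in the SSMR model. The change needed is one exponent in the exact Bayes factor, or one trace and determinant term in the analytic formula.

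The results have limits.

- They require Gaussian or, for calibration, left-spherical errors.
- They compare a mixture with a specified value of $\beta$. We do not claim that a ratio of two mixtures is calibrated.
- The sequential guarantee applies to adding cohorts. Unlike that of Lindon (2026), it does not apply to adding individuals within a cohort.
- The power bound for $\mathrm{CBF}^*$ refers to the supremum in Proposition 2, which a local optimizer may miss.
- We have reported no numerical experiments.

A natural open question is whether calibration persists when an arbitrary linear subspace of effects is integrated out under a flat prior. That question includes the multivariate Behrens–Fisher problem.

## Appendix A: Proof of Lemma 1

### A.1 A Uniform Projection

Fix a $d\times N$ matrix $Q$ with orthonormal rows. Complete it to an orthogonal matrix by $r+1$ further rows $Q_\perp$. The matrices $A=QZ$ and $S=(Q_\perp Z)'(Q_\perp Z)$ are independent.

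The matrix $S$ is Wishart with $r+1$ degrees of freedom. Its density on $S\succ0$ is therefore proportional to $\exp\{-\frac12\mathrm{tr}\,\Sigma^{-1}S\}$, with no determinant factor. Since $T=A'A+S$, the pair $(A,T)$ has density proportional to
$$\exp\{-\tfrac12\mathrm{tr}\,\Sigma^{-1}T\}\;1\{A'A\prec T\}.$$
Hence, given $T$, the matrix $QZ$ is uniform on
$$C_T=\{A\in\mathbb R^{d\times r}:\|AT^{-1/2}\|_{\rm op}<1\}.$$
This set is convex and symmetric about the origin.

### A.2 The Inequality

First let $H\succ0$. Let $\Gamma$ be an independent $d\times N$ matrix with standard normal entries. Integrating its $d$ rows gives, for any $N\times r$ matrix $D$,
$$|H+D'D|^{-d/2}=|H|^{-d/2}\,E\exp\{-\tfrac12\|\Gamma DH^{-1/2}\|_F^2\}.\tag{7}$$
Write $\Gamma=V^{1/2}Q$ with $V=\Gamma\Gamma'$. Then $Q$ is uniform and independent of $V$. Put
$$h(A)=\exp\{-\tfrac12\|V^{1/2}AH^{-1/2}\|_F^2\}.$$

Anderson's inequality states that $\int_Ch(A-A_0)\,dA\le\int_Ch(A)\,dA$ for every $A_0$, whenever $C$ is symmetric and convex and $h$ is even, integrable and has convex superlevel sets. Together with A.1 it yields
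$$E[h(QZ-QM)\mid T,\Gamma]\le E[h(QZ)\mid T,\Gamma].$$
Average over $\Gamma$, and use (7) with $D=Z-M$ and with $D=Z$. This proves (1) for $H\succ0$. For singular $H$, apply it to $H+\epsilon I$ and use monotone convergence.

### A.3 The Identity

Take $H=\epsilon^2I$, and let $A^\circ$ be an independent $d\times r$ standard normal matrix. By (7) and A.1, the left side of (1) equals
$$\frac{(2\pi)^{dr/2}}{\mathrm{vol}(C_T)}\;E\Big[\,|V|^{-r/2}\,1\{QM+\epsilon V^{-1/2}A^\circ\in C_T\}\,\Big|\,T\Big].$$
The matrix $V$ is $d\times d$ Wishart with $N$ degrees of freedom. Since $N-r>d-1$, we have $E|V|^{-r/2}<\infty$.

The function $Q\mapsto|T-M'Q'QM|$ is analytic on the connected manifold of matrices $Q$. It is nonzero when $QM=0$, which is possible because $d\le N-r$. Hence $QM$ lies on the boundary of $C_T$ with probability zero.

Let $\epsilon\downarrow0$. The left side of (1) converges monotonically to its value at $H=0$. By dominated convergence, the expression above tends to $c_T\Pr(QM\in C_T\mid T)$, where $c_T$ does not depend on $M$. Setting $M=0$ shows that $c_T=|T|^{-d/2}$. This proves (2). ∎

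## Appendix B: Proof of Proposition 2

Concavity of the log determinant gives, for any $\check\Sigma_i\succ0$,
$$\log|R_i(\beta)|\le\log|d_i\check\Sigma_i|+\mathrm{tr}\{(d_i\check\Sigma_i)^{-1}R_i(\beta)\}-r.$$
Multiplying by $-d_i/2$ and summing, we obtain
$$\log\frac{L(\beta)}{L(0)}\ge-\frac12\sum_i\mathrm{tr}\big\{\check\Sigma_i^{-1}(R_i(\beta)-T_i)\big\}-\sum_i\frac{d_i}2\,\ell\Big(\check\Sigma_i^{-1}\frac{T_i}{d_i}\Big).\tag{8}$$
The first term on the right equals $u'\beta-\frac12\beta'P\beta$. The integral of its exponential against $\mathrm N(0,W)$ is
$$|I+PW|^{-1/2}\exp\{\tfrac12u'W(I+PW)^{-1}u\},$$
also when $W$ is singular.

Thus $\mathrm{CBF}(W,\check\Sigma)\le\mathrm{BF}(\mathrm N(0,W))$ for every data set and every $\check\Sigma$. Take suprema, sum over $l$, and apply Proposition 1. ∎

## Appendix C: Proof of Proposition 3

### C.1 A Noncentral Determinant Inequality

**LEMMA 2.** *Let $F$ be $N\times r$ standard normal, with $N\ge r+2$. For every $M$,*
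$$E\log|(F+M)'(F+M)|-E\log|F'F|\ge\log|I+M'M/N|.$$

*Proof.* Put $k=N-r+1$ and $\varphi(\lambda)=E\log\chi^2_k(\lambda)$, where $\lambda$ is the noncentrality. The Poisson mixture representation gives
$$\varphi'(\lambda)=E\frac1{k+2J},\qquad J\sim\mathrm{Poisson}(\lambda/2).$$
So $\varphi$ is increasing and concave.

After rotations on both sides, assume that the only nonzero entries of $M$ are $M_{jj}=\delta_j$. Introduce these entries one at a time. It suffices to show that step $j$ increases the expected log determinant by at least $\log(1+\delta_j^2/N)$.

Condition on the columns other than $j$, and let $P^\perp$ project onto their orthogonal complement, which has dimension $k$. The determinant is their Gram determinant times the squared length of the projection of column $j$. The increase is therefore
$$E\varphi(\delta_j^2\eta)-\varphi(0),\qquad\eta=(P^\perp)_{jj}.$$

We claim that $\eta$ stochastically dominates $\eta_0=\chi_k^2/(\chi_k^2+\chi_{r-1}^2)$, where the two chi-squares are independent. For $r=1$ both quantities equal one. For $r>1$, let $x'$ be row $j$ of the other columns, and let $D$ consist of their remaining $N-1$ rows. Then $x$ is standard normal and independent of $D$, and the leverage formula gives
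$$\eta=\{1+x'(D'D)^{-1}x\}^{-1}.$$
Given $x$, rotate the columns of $D$ so that $x$ is parallel to the first coordinate axis. Then $x'(D'D)^{-1}x=x'x/w$, where $w$ is the squared distance from the first column to the span of the other $r-2$ columns. Conditionally on $x$ and those columns, $w$ is noncentral chi-square with $N-1-(r-2)=k$ degrees of freedom. It dominates $\chi_k^2$, which proves the claim.

Take $\chi_N^2$ independent of $\eta_0$. Then $\eta_0\chi_N^2$ has the law of $\chi_k^2$. Monotonicity and Jensen's inequality give
$$E\varphi(\delta_j^2\eta)\ge E\varphi(\delta_j^2\eta_0)\ge E\varphi(\delta_j^2\chi_k^2/N)=\varphi(0)+\log(1+\delta_j^2/N).$$
The last equality holds because a standard normal vector with an independent $\mathrm N(0,\delta_j^2I/N)$ mean is $\mathrm N(0,(1+\delta_j^2/N)I)$. ∎

### C.2 The Lower Bound

Write $F_i=Z_i-M_i(\beta_0)$, $S_i=F_i'F_i$ and $D_i=M_i(\beta-\beta_0)$. Use (8) with $\check\Sigma_i=S_i/d_i$. It shows that $\mathrm{BF}(\Pi)$ is at least
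$$\prod_i\Big(\frac{|T_i|}{|S_i|}\Big)^{d_i/2}\int e^{f(\beta)}\,\Pi(d\beta),\tag{9}$$
where
$$f(\beta)=\sum_i\frac{d_i}2\,\mathrm{tr}\big\{S_i^{-1}(2F_i'D_i-D_i'D_i)\big\}.$$
For a Gaussian mixture, (9) is exactly $\sum_l\pi_l\,\mathrm{CBF}(W_l,\check\Sigma)$. It is therefore also a lower bound for $\mathrm{CBF}^*(\Pi)$.

Lemma 2, applied after multiplication by $\Sigma_i^{-1/2}$, gives
$$E\log\frac{|T_i|}{|S_i|}\ge\log|I+\Delta_i/N_i|.$$

The part of $f$ that is linear in $F_i$ has mean zero, by the symmetry $F_i\mapsto-F_i$. The inverse Wishart mean is $ES_i^{-1}=\Sigma_i^{-1}/d_i$. Hence
$$\bar f(\beta):=Ef(\beta)=-\frac12\sum_i\|D_i\Sigma_i^{-1/2}\|_F^2.$$
Let $\Pi^*$ be the nonrandom probability measure proportional to $e^{\bar f}\,\Pi$. Jensen's inequality gives
$$\log\int e^f\,d\Pi=-\mathcal O(\Pi)+\log\int e^{f-\bar f}\,d\Pi^*\ge-\mathcal O(\Pi)+\int(f-\bar f)\,d\Pi^*.$$
The last integral has expectation zero. This proves (5).

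### C.3 The Upper Bound

Let $\mathbb P_0$ be a mixture of null distributions and $\mathbb P_1$ a mixture of the permitted alternatives. Since $e$ is calibrated, Jensen's inequality gives
$$E_{\mathbb P_1}\log e\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log E_{\mathbb P_0}e\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0).$$
We use mixtures that are independent across subgroups. The divergences then add, so it suffices to treat one subgroup.

After an invertible linear change of responses, the reference covariance is $I$ and $M=(M^{(1)},0)$, where $M^{(1)}$ has $\rho$ columns. Put
$$\Omega=I+M^{(1)\prime}M^{(1)}/N,$$
so that $|\Omega|=|I+\Delta/N|$.

Partition $Z=(Z^{(1)},Z^{(2)})$ in the same way. Let $Z^{(2)}$ and $F$ be independent standard normal matrices. Let $\Theta$ be an independent $(r-\rho)\times\rho$ matrix with independent $\mathrm N(0,\tau^2)$ entries. Define
$$\mathbb P_1:\ Z^{(1)}=M^{(1)}+Z^{(2)}\Theta+F,\qquad\mathbb P_0:\ Z^{(1)}=Z^{(2)}\Theta+F\Omega^{1/2}.$$
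Given $\Theta$, the second law is a null distribution. The first is a permitted alternative, because the conditional covariance of the first block given the second is $I$, so that $M\Sigma^{-1}M'=M^{(1)}M^{(1)\prime}$.

Condition on $Z^{(2)}$ and rotate the rows by its left singular vectors. The rows of $Z^{(1)}$ become independent under both laws. There are two kinds of row.

*Rows in the column space of $Z^{(2)}$.* A row with singular value $\sigma>0$ has the laws $\mathrm N(m,(1+\tau^2\sigma^2)I)$ and $\mathrm N(0,\Omega+\tau^2\sigma^2I)$, where $m'm\le\|M^{(1)}\|_F^2$. Their divergence is at most $\frac12(\log|\Omega|+m'm)$, and it tends to zero as $\tau\to\infty$. By dominated convergence, these rows contribute nothing in the limit.

*Rows in the orthogonal complement.* There are $k=N-r+\rho$ such rows. If $P^\perp$ is the projection onto the complement, they contribute
$$\tfrac12\Big[k\log|\Omega|+\mathrm{tr}\big\{\Omega^{-1}(kI+M^{(1)\prime}P^\perp M^{(1)})\big\}-k\rho\Big].$$
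Since $EP^\perp=(k/N)I$, the expectation of this quantity is $\frac k2\log|\Omega|$.

An infimum is at most an average, so letting $\tau\to\infty$ proves (6). ∎

## Appendix D: Proof of Proposition 4

### D.1 Parts (a) and (c)

Take $\Sigma=I$ and a point-mass prior with $M=(m,0,\dots,0)$. Condition on the last $r-1$ columns of $Z$. Their orthogonal complement has dimension $d+2$. Let $g$ and $b$ be the projections onto it of the first column of $Z$ and of $m$. Under $H_0$, the vector $g$ is standard normal in this space, and
$$\mathrm{BF}_a=\Lambda^{a/d},\qquad\Lambda=\big(\|g\|/\|g-b\|\big)^d.$$

For (a), put $\kappa=a/d>1$, replace $m$ by $\epsilon m$, and let $\epsilon\downarrow0$. Formula (2), with one response and dimension $d+2$, gives
$$E\Lambda\ge1-\Pr(\|g\|\le\epsilon\|m\|)=1-O(\epsilon^{d+2}).$$
The variable $\Lambda^\kappa-1-\kappa(\Lambda-1)$ is nonnegative. After division by $\epsilon^2$ it converges almost surely to
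$$\tfrac12\kappa(\kappa-1)\,\big(d\,b'g/\|g\|^2\big)^2>0,$$
where $b$ is the projection of the original $m$. By Fatou's lemma its mean is at least $c_0\epsilon^2$ for some $c_0>0$ and all small $\epsilon$. Since $d+2\ge3$, it follows that $E\Lambda^\kappa>1$ for small $\epsilon$.

For (c), choose $\|m\|^2=v/(1-c)$. Then $\|b\|^2\to v$ and $\|g\|^2/d\to1$ in probability. Therefore
$$\log\mathrm{BF}_a=-\frac a2\log\Big(1+\frac{\|b\|^2-2b'g}{\|g\|^2}\Big)$$
converges in law to $\kappa(\sqrt v\,\zeta-v/2)$, with $\zeta\sim\mathrm N(0,1)$. Taking $v=2\log t/\kappa$ gives the stated limit.

### D.2 Part (b)

Fix $M\ne0$, and order the columns so that its first column $m$ is nonzero. Condition on the last $r-1$ columns of $Z$, and call the first column $z$.

Almost surely $m$ is outside the span of the conditioned columns. Hence $|Z'Z|$ is bounded away from zero for $z$ near $m$. On the other hand, $|(Z-M)'(Z-M)|$ is a positive constant times the squared length of the projection of $z-m$ onto a space of dimension $d+2$. Its power $-a/2$ is not integrable near $z=m$ when $a\ge d+2$.

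The conditional density of $z$ is positive and continuous, so the likelihood ratio has infinite mean. Tonelli's theorem extends this to $\Pi$.

### D.3 Part (d)

Let $\mu$ be a proper prior on $\Sigma$. Let $f_\Sigma$ be the null density of $Z$, and put
$$f=\int f_\Sigma\,\mu(d\Sigma),\qquad k_\Sigma=f_\Sigma/f.$$
Every $N\times r$ matrix $M$ arises from some design and point-mass prior. Its Bayes factor is $f(Z-M)/f(Z)$. Since $f$ is even, the null mean of this ratio is the convolution $(k_\Sigma*f)(M)$. The average of this mean over $\mu$ is one.

Suppose the mean never exceeds one. By Fubini's theorem, $k_\Sigma*f=1$ almost everywhere, for $\mu$-almost every $\Sigma$. Fix such a $\Sigma$, and let $\chi\ge0$ be continuous with compact support. Because $f$ is bounded below on compact sets, $k_\Sigma*\chi$ is bounded. Moreover,
$$\Big(k_\Sigma*\chi-\int\chi\Big)*f=0.$$

Wiener's Tauberian theorem implies that a bounded function vanishes almost everywhere if its convolution with an integrable function having nowhere vanishing Fourier transform is zero. The Fourier transform of $f$ is positive, since $f$ is a mixture of centered Gaussians. Hence $k_\Sigma*\chi=\int\chi$ for every such $\chi$, and so $k_\Sigma=1$ almost everywhere.

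Thus $f=f_\Sigma$ for $\mu$-almost every $\Sigma$, and $\mu$ is a point mass at some $\Sigma_0$. But then the null mean at $\Sigma=2\Sigma_0$ is $\exp\{\frac12\mathrm{tr}\,\Sigma_0^{-1}M'M\}$, which exceeds one for $M\ne0$. This is a contradiction. ∎
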